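# Can Transformers Skip the Damped Phase of Newton's Method? Polylogarithmic Depth for In-context Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Transformers solve least squares in context with depth logarithmic in the condition number. For logistic regression, the known constructions need polynomial depth, even when they emulate Newton's method. We close this gap on Gaussian prompts. Given $n\ge 2d$ examples, a linear Transformer computes the regularized logistic minimizer to accuracy $\epsilon$ with depth polylogarithmic in $n$, $1/\epsilon$, the inverse regularization $1/\mu$ and the extreme eigenvalues of the covariance. One set of weights serves all covariances in this range and all monotone label models, whether or not the data are separable. The network runs a new Newton continuation method that inverts only polylogarithmically many Hessians. The analysis bounds the joint law of a high-dimensional estimator and its derivative by a mixture of laws with independent rows, losing only a polynomial factor.

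## 1 Introduction

The appeal of second-order in-context learning is its dependence on conditioning. Attention layers can run Newton's iteration for matrix inversion, so linear regression needs depth logarithmic in the condition number (Giannou et al., 2023; Fu et al., 2023).

Giannou, Yang, Wang, Papailiopoulos and Lee (2024) carried this idea to logistic regression by emulating the damped Newton method. Their construction converges quadratically in the end. Before that comes a damped phase, whose length they absorb into a constant depending on the regularization $\mu$. Their analysis bounds this length by $O(1/\mu)$, so the logarithmic dependence on conditioning is lost. Their width is also polynomial in $1/\mu$ and $1/\epsilon$. Yet in their experiments on Gaussian prompts, trained models need few layers. This raises a question:

> *On the prompts used to study in-context learning, does the second-order advantage survive the nonlinearity?*

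**Main contributions.** We show that it does.

**Theorem 1 (Informal).** *On Gaussian prompts with $n\ge2d$, regularized logistic regression can be solved with polylogarithmically many Hessian inversions. A linear Transformer carries this out with polylogarithmic depth and width $d\cdot\mathrm{polylog}$. Both bounds are polylogarithmic in $1/\mu$, $1/\epsilon$ and the condition number of the covariance.*

There is no assumption on the margin, on the norm of the minimizer, or on the distance to the separability threshold. The proof has two new ingredients.

- A comparison lemma reduces rare events for the minimizer *and its derivative* to rare events for independent samples. It holds at every sample size and conditioning.
- A five-parameter family of losses contains a path to the logistic loss along which every entry of the diagonal Hessian weight changes slowly. The path exists for topological reasons, and a search over polylogarithmically many parameter values finds it.

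## 2 Related work

Garg et al. (2022) introduced in-context regression on Gaussian prompts. Bai et al. (2023) emulate gradient descent for logistic regression, with depth linear in the condition number. Zhang and Cao (2026) construct and train softmax Transformers that run normalized gradient descent on the exponential loss. The closest construction to ours is that of Giannou et al. (2024), and we reuse their implementation of matrix inversion.

For general data, the global guarantees known to us are polynomial in some parameter. Trust-region and continuation Newton methods depend polynomially on the norm of the minimizer (Karimireddy et al., 2018; Marteau-Ferey et al., 2019), and Carmon et al. (2020) reduce the exponent to $2/3$. Parallel methods for separable data are polynomial in the inverse margin (Karmarkar et al., 2026). The interior point method of Lee and Sidford (2019) uses about $\sqrt d$ linear solves. We borrow from that work the idea of reweighting a barrier to slow down its path. Chen and Mazumdar (2026) study the finite-sample performance of gradient descent under Gaussian design.

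The description of Gaussian M-estimators by scalar proximal equations is well established asymptotically (Thrampoulidis et al., 2018; Sur and Candès, 2019). Maillard et al. (2020) and Asgari et al. (2025) analyze empirical risk by the Kac–Rice formula, and the latter recover this description up to factors $e^{o(n)}$. Lemma 7 follows their idea of lifting the stationarity equations to a Gaussian field. We need a polynomial factor in place of $e^{o(n)}$, and we need the derivative too, because we must control every single example.

## 3 Preliminaries

**Notation.** The size parameter $N$ exceeds a large absolute constant, and $L=\lceil30\log N\rceil$. We write $X\lesssim Y$ if $X\le L^{C}Y$ for an absolute constant $C$, and $X\approx Y$ if this holds in both directions. We put $\Lambda=L^{C_0}$, where $C_0$ is a large absolute constant. Exponents hidden in $\lesssim$ never depend on $C_0$. Scalar functions act on vectors entrywise, and $\varphi$ is the standard normal density.

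### 3.1 The Transformer architecture

We use the model of Giannou et al. (2024). A layer maps $\mathbf H$ to $\mathbf H'+W_2\,\mathrm{ReLU}(W_1\mathbf H')$, where
$$\mathbf H'=\mathbf H+\sum_h W_V^{h}\mathbf H\,(W_K^{h}\mathbf H)^\top W_Q^{h}\mathbf H .$$
The input has $n$ columns. Its rows hold the covariates, the labels, the block $[I_d\ 0]$, a row of ones, and zeros. The width is the larger of the embedding and ReLU dimensions.

### 3.2 In-context logistic regression

The target is the minimizer $\hat w$ of
$$f(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_iw^\top a_i}\big)+\frac\mu2\|w\|^2 .$$

**Assumption A.** The pairs $(a_i,y_i)$ are i.i.d., with $a_i\sim\mathcal N(0,\Sigma)$ and $\Pr(y_i=1\mid a_i)=\psi(w_*^\top a_i)$. Here $w_*\ne0$, and $\psi:\mathbb R\to[0,1]$ is nondecreasing. Moreover $n\ge2d\ge4$ and
$$N\ge\max\{n,\ \mu,\ 1/\mu,\ 1/\epsilon,\ \|\Sigma\|,\ \|\Sigma^{-1}\|\}.$$

This covers halfspace labels, logistic and probit noise, random label flips and pure noise.

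Let $Z$ have rows $y_ia_i^\top$, and put
$$K=\frac{ZZ^\top}{n\mu},\qquad \alpha(x)=\frac1{1+e^x},\qquad b=\alpha(1-\alpha)=-\alpha'.$$
The margins $x^*=Z\hat w$ satisfy $x^*=K\alpha(x^*)$, and $\hat w=Z^\top\alpha(x^*)/(n\mu)$.

For the analysis we whiten and rotate, so that $K=[g,G]\,\bar Q^{-1}[g,G]^\top$. Here:

- $G$ is an $n\times(d-1)$ standard Gaussian matrix, independent of $g$.
- The $g_i$ are i.i.d. with density $\varphi\Gamma$, where $\Gamma(g)=\psi(c_*g)+1-\psi(-c_*g)$ and $c_*=\|\Sigma^{1/2}w_*\|$. Thus $\Gamma$ is nondecreasing and $\Gamma(g)+\Gamma(-g)=2$.
- $\bar Q$ is orthogonally similar to $n\mu\Sigma^{-1}$, so its spectrum lies in $[N^{-2},N^3]$. Its last $d-1$ rows are $[q,Q]$, and we may take $Q$ diagonal.

The event $\mathcal G=\{\|[g,G]\|_F\le N^2\}$ has probability at least $1-e^{-N}$. On it, $\|K\alpha\|\le N^7$ for all $\alpha\in[0,1]^n$.

## 4 Main results for logistic regression

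**Theorem 2.** *There is a deterministic algorithm, given only the data, $\mu$ and $N$, with the following guarantee under Assumption A. With probability at least $1-e^{-c\log^2N}$, it returns $w$ with $\|w-\hat w\|\le\epsilon$. It inverts $(\log N)^{O(1)}$ matrices $n\mu I+Z^\top DZ$ with $D$ positive diagonal. Otherwise it uses only $(\log N)^{O(1)}$ matrix–vector products and entrywise operations.*

**Theorem 3.** *For every $n,d,\mu,N$ there is a linear Transformer of depth $(\log N)^{O(1)}$ and width $d(\log N)^{O(1)}$ with the same guarantee. Its weights do not depend on $\Sigma$, $w_*$ or $\psi$.*

Here $c>0$ and all exponents are absolute constants. Theorem 3 is derived from Theorem 2 in Appendix C.

### 4.1 A five-parameter family of losses

Let $\pi=(\log t,u_+,u_-,v_+,v_-)$ range over the box $\mathcal P$ given by
$$N^{-4}\le t\le N^{10},\qquad 0\le u_\pm\le L,\qquad |v_\pm|\le L.$$
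Define
$$k_\pm(x)=\frac{t}{(e^{\mp x}+e^{-v_\pm})\,(1+e^{L(u_\pm\mp x)})},$$
$$M(x)=x+\frac{2t}n\sinh x+\int_{-\infty}^xk_+-\int_x^\infty k_- ,$$
$$s=M'=1+\frac{2t}{n}\cosh x+k_++k_-,\qquad D=b/s .$$
We replace the optimality equation by
$$M(x)=K\alpha(x).\tag{1}$$
This is the optimality equation for the convex loss whose slope at margin $M(x)$ is $-\alpha(x)$. Its curvature there is $D(x)$. We call the $x_i$ *logits*. Each $k_\pm$ acts as a logarithmic barrier on the dual variable $\alpha$, switched on at $\pm x=u_\pm$ and capped at $\pm x=v_\pm$.

**Lemma 4.** *For every $\pi\in\mathcal P$:*

1. *The logarithms of $\alpha,b,s,k_\pm,D$ are $2L$-Lipschitz in $x$ and in each coordinate of $\pi$.*
2. *$k_\pm\le te^{\pm x}$, so $bk_\pm\le t$. Both bounds gain a factor $e^{-L}$ when $\pm x\le u_\pm-1$. Also $\frac t{2n}\le b\cdot\frac{2t}n\cosh x\le\frac tn$.*
3. *For $|x|\le L$, we have $|M|\le(L+1)s$ and $|\partial_{\pi_j}M|\le L(L+1)(s-1)$.*
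4. *$(M/\alpha)'\ge s/(2\alpha)$.*
5. *Equation (1) has a unique solution $x(\pi)$, smooth in $\pi$. On $\mathcal G$, $\|x(\pi)\|_\infty\le L-2$.*
6. *If $t=N^{-4}$, then $Z^\top\alpha(x(\pi))/(n\mu)$ is within $\epsilon/2$ of $\hat w$.*

Lemmas 4 and 5 are elementary and are proved in Appendix D.

### 4.2 The solution moves slowly at balanced parameters

Given $\pi$ and any $x\in\mathbb R^n$, write $D_i=D(x_i)$ and define $\hat\chi,\hat\nu>0$ by
$$\hat\nu=\sum_i(D_i^{-1}+\hat\chi)^{-1},\qquad\hat\chi=\operatorname{tr}(Q+\hat\nu I)^{-1}.$$
Put $p_i(\chi)=\chi D_i/(1+\chi D_i)$ and $p_i=p_i(\hat\chi)$. The $p_i$ are proxies for leverage scores and appear only in the analysis.

**Lemma 5.** *The pair $(\hat\chi,\hat\nu)$ exists and is unique, and $\log\hat\chi$ is $1$-Lipschitz in $(\log D_i)_i$ for the sup norm. Moreover $\hat d:=\hat\chi\hat\nu=\sum_ip_i<d$.*

Split the weight of each barrier into a *stiff* part and a *soft* part:
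$$W^{\rm st}_\pm=\sum_i(bk_\pm)(x_i)\,p_i,\qquad W^{\rm so}_\pm=\sum_i(bk_\pm)(x_i)\,(1-p_i).$$
For $\lambda\ge1$, call $(\pi,x)$ **$\lambda$-balanced** if, for both signs,

- $W^{\rm st}_\pm\le\lambda\Lambda t$ and $W^{\rm so}_\pm\le\lambda\Lambda t$;
- either $W^{\rm st}_\pm\ge\Lambda t/\lambda$ or $u_\pm\le(\lambda-1)/L$;
- either $W^{\rm so}_\pm\ge\Lambda t/\lambda$ or $v_\pm\ge L-(\lambda-1)/L$.

Let $r=1/(1000L)$. By Lemmas 4(1) and 5, moving a $\lambda$-balanced pair by at most $r$ in sup norm leaves it $1.1\lambda$-balanced.

**Theorem 6.** *There is $S=L^{O(1)}$ such that, with probability at least $1-e^{-c\log^2N}$, the event $\mathcal G$ and the following statement hold. For every $\pi\in\mathcal P$ with $(\pi,x(\pi))$ $1.5$-balanced, and every $j\le5$,*
$$\|\partial_{\pi_j}x(\pi)\|_\infty\le S.$$

*Proof sketch.* Convexity bounds a weighted $\ell_2$ norm of the velocity by the total barrier weight. Balance provides large groups of examples, with nearly equal logits, that carry a polylogarithmic share of that weight. Most examples in such a group are therefore slow. By the comparison lemma, we may assume that all velocities are generated from three unknown coefficients and independent noise. The slow groups bound these coefficients, and hence every velocity. Appendices A and B give the full proof.

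### 4.3 Convergence of Newton continuation

*Proof of Theorem 2.* We work on the event of Theorem 6.

**Step 1: A short path exists.** We use a theorem of Browder (1960). If $\mathcal X\subset\mathbb R^m$ is compact and convex and $\Phi:[0,1]\times\mathcal X\to\mathcal X$ is continuous, then $\{(\tau,y):\Phi(\tau,y)=y\}$ has a connected subset meeting both $\{0\}\times\mathcal X$ and $\{1\}\times\mathcal X$.

Take $\log t$ as the parameter, and consider the map
$$u_\pm\mapsto\operatorname{clip}_{[0,L]}\Big(u_\pm+\frac{W^{\rm st}_\pm}{\Lambda t}-1\Big),\qquad v_\pm\mapsto\operatorname{clip}_{[-L,L]}\Big(v_\pm-\frac{W^{\rm so}_\pm}{\Lambda t}+1\Big),$$
with the weights evaluated at $x(\pi)$. If $u_\pm=L$ or $v_\pm=-L$, then $\sum_i(bk_\pm)(x_i)\le nte^{-L}<\Lambda t$. Hence every fixed point is $1$-balanced. We obtain a connected set $\mathcal C$ of $1$-balanced parameters joining the *top* face $t=N^{10}$ to the *bottom* face $t=N^{-4}$.

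Divide $\mathcal P$ into closed boxes with sides at most $r/(20S)$, using $L^{O(1)}$ grid nodes. Call two nodes *neighbors* if they belong to a common box.

Follow a segment from $\pi^\circ\in\mathcal C$ to a vertex of a box containing it. As long as $x$ stays within $r$ of $x(\pi^\circ)$, the pair is $1.1$-balanced and Theorem 6 applies. So $x$ moves by at most $r/4$.

The boxes meeting $\mathcal C$ have connected union. Thus there is a chain of neighboring nodes from top to bottom in which consecutive solutions differ by at most $r/2$ in sup norm.

At a top node, $s\ge2N^9$. Every logit is then within $N^{-2}$ of the zero of $M$, which is a known constant in $[-1,1]$.

**Step 2: Newton steps with a frozen Hessian.** Fix a node $\pi$ and a guess $x^0\in[-L,L]^n$. Let $D_0=\operatorname{diag}D(x^0)$, and let $x(\cdot)$ denote the inverse of the function $\alpha$. Let $\Pi$ clip each $\alpha_i$ so that its logit lies in $[x_i^0-r,x_i^0+r]\cap[-L,L]$. Iterate
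$$\alpha\leftarrow(K+D_0^{-1})^{-1}\big(M(x(\Pi\alpha))+D_0^{-1}\Pi\alpha\big).\tag{2}$$
This needs one Hessian inverse, because
$$(K+D_0^{-1})^{-1}=D_0-D_0Z(n\mu I+Z^\top D_0Z)^{-1}Z^\top D_0 .$$

On the clipping interval, the $i$th coordinate of the bracket in (2) has derivative $D_{0,i}^{-1}-D(x_i)^{-1}$. By Lemma 4(1), this is at most $D_{0,i}^{-1}/2$ in absolute value. Since $\|(I+D_0^{1/2}KD_0^{1/2})^{-1}\|\le1$, the iteration contracts the norm $\|D_0^{-1/2}\cdot\|$ by a factor $1/2$.

If $\|x^0-x(\pi)\|_\infty\le r$, its fixed point is $\alpha^\pi:=\alpha(x(\pi))$. In that case $O(\log N)$ iterations and a final clip give a residual
$$\rho=\|M(x(\alpha))-K\alpha\|_1\le\delta/2,\qquad\delta:=N^{-40}.$$
Conversely, $K\succeq0$ and $1/D\ge4$ imply $\|\alpha-\alpha^\pi\|\le\rho/4$ for every $\alpha$. So the residual certifies success.

**Step 3: Search.** Each node stores a candidate $\alpha$, initially the constant vector corresponding to the zero of its $M$. In one sweep, every node runs Step 2 from the candidate of each neighbor, including itself. After each run it moves its own candidate toward the result by the fraction
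$$\gamma=\operatorname{clip}_{[0,1]}(2-\rho/\delta).$$

Call a candidate *correct* if it is within $\delta$ of $\alpha^\pi$. Its logits are then within $N^{-9}$ of $x(\pi)$. Whenever $\gamma>0$, the result is within $\delta/2$ of $\alpha^\pi$, so correct candidates stay correct.

Top nodes become correct in the first sweep. By Steps 1 and 2, each further sweep makes the next node of the chain correct. We run as many sweeps as there are nodes.

Finally, whenever a bottom node computes a result $\alpha$, move an output register toward $Z^\top\alpha/(n\mu)$ by the same fraction $\gamma$. If $\gamma>0$, this vector is within $3\epsilon/4$ of $\hat w$, by Lemma 4(6). At least one such update has $\gamma=1$, so the final register is also within $3\epsilon/4$. ∎

## 5 Discussion

On Gaussian prompts, logistic regression shares the main advantage of least squares: depth grows only polylogarithmically with conditioning. The hypothesis $n\ge2d$ enters the analysis only through $\sum_ip_i\le n/2$.

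The result has limits. The exponents of $\log N$ are large and have not been optimized. The algorithm is a continuation method, and we prove nothing about plain damped Newton. We construct weights, and do not show that training finds them. The comparison lemma uses Gaussianity in an essential way, and extending it to log-concave covariates is open.

## Appendix A. Comparison with independent rows

Fix $\pi$ and $j$, and write $T=\partial_{\pi_j}M$. Fix numbers $w_1,\dot w_1$ of size $N^{O(1)}$ and a noise level $\eta=N^{-O(1)}$.

The unknowns are $x,\dot x\in\mathbb R^n$ and $V\in\mathbb R^{(d-1)\times2}$. We encode $(x,\dot x)$ by the $n\times2$ matrix $U=[\alpha(x),-b(x)\dot x]$. Consider the system
$$GV+\eta E=\mathcal A(U),\qquad G^\top U+\eta E'=QV+q\,(w_1,\dot w_1),\tag{3}$$
where $E,E'$ are independent standard Gaussian matrices and
$$\mathcal A(U)=\big[M(x),\ s(x)\dot x+T(x)\big]-g\,(w_1,\dot w_1).$$

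A **row model** is specified by $\chi_1,\chi_2>0$, $\kappa_0\in\mathbb R$ and an invertible $2\times2$ matrix $B$. In it, the pairs $(x_i,\dot x_i)$ are i.i.d. and defined by
$$\big(M-\chi_1\alpha,\ (s+\chi_2b)\dot x_i+T-\kappa_0\alpha\big)=g_i(w_1,\dot w_1)+(\zeta_i,\zeta_i')B.\tag{4}$$
The functions are evaluated at $x_i$, and $\zeta_i,\zeta'_i$ are independent standard normals. Put
$$\Delta=\sum_i\big[(p_i(\chi_1)-p_i)^2+(p_i(\chi_2)-p_i)^2\big].$$

**Lemma 7.** *Let $\mathcal E$ be a measurable set of pairs $(x,\dot x)$ with $\|x\|_\infty\le L$ and $\|\dot x\|\le N^{O(1)}$. The probability that $\mathcal G$ holds, $\|E'\|_F\le N^2$, and (3) has a solution with $(x,\dot x)\in\mathcal E$ is at most*
$$N^{O(1)}\sup_{\text{row models}}\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\Delta}\big].$$

*Proof.* Condition on $g$ with $\|g\|\le N^2$. On the stated event, any solution has $\|V\|\le N^{O(1)}$, and we restrict to such $V$.

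Write (3) as $\mathcal F(U,V)=0$. For fixed $G$, it expresses $(E,E')$ as a smooth function of $(U,V)$. The area formula and Fubini's theorem therefore bound the probability by
$$\int\mathbb E\big[\,|\det\mathcal F'|\ \big|\ \mathcal F=0\big]\ p_{\mathcal F}(0)\,dU\,dV,\tag{5}$$
where $p_{\mathcal F}$ is the density of $\mathcal F(U,V)$. We bound the integrand pointwise.

**Step 1: The density.** Append $\eta I_2$ below $U$ and below $V$, and take QR factorizations
$$\bar U=\hat UA,\qquad\bar V=\hat VB,$$
with $A,B$ upper triangular and with positive diagonals.

The left sides of (3) consist of all but the last two rows of $\bar G\bar V$ and $\bar G^\top\bar U$, where $\bar G$ is a standard Gaussian matrix with two extra rows and columns. Their covariance is at least $\eta^2I$. Its two diagonal blocks have determinants $(\det B)^{2n}$ and $(\det A)^{2(d-1)}$. Its off-diagonal block has rank at most 4 and norm $N^{O(1)}$.

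Let $G_0$ be the value of $\bar G$ of least Frobenius norm that satisfies (3). Then
$$p_{\mathcal F}(0)\le N^{O(1)}(2\pi\det B)^{-n}(2\pi\det A)^{-(d-1)}e^{-\|G_0\|_F^2/2}.$$

**Step 2: Completing the square.** Let $\Theta=\hat U^\top G_0\hat V$. There are upper triangular $2\times2$ matrices $P,P'$ with positive diagonals such that
$$P-P'^\top=\Theta,\qquad P_{11}P'_{11}=P_{22}P'_{22}=\hat d .$$
Expanding the squares gives
$$\|G_0\hat V-\hat UP\|_F^2+\|G_0^\top\hat U+\hat VP'\|_F^2=\|G_0\hat V\|_F^2+\|G_0^\top\hat U\|_F^2-\|\Theta\|_F^2+4\hat d\le\|G_0\|_F^2+4\hat d .$$

Put $X=A^{-1}PB$ and $Y=B^{-1}P'A$. These are upper triangular, with diagonals $(\chi_1,\chi_2)$ and $(\nu_1,\nu_2)$ satisfying $\chi_l\nu_l=\hat d$. Dropping the last two rows of each matrix on the left, we obtain
$$e^{-\|G_0\|_F^2/2}\le e^{2\hat d}\,e^{-\|\Xi\|_F^2/2}\,e^{-\|\Xi'\|_F^2/2},$$
where
$$\Xi=(\mathcal A(U)-UX)B^{-1},\qquad\Xi'=\big(QV+q(w_1,\dot w_1)+VY\big)A^{-1}.$$

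**Step 3: The determinant.** Order the variables by the columns of $U$ and $V$. Then $\mathcal F'$ is block triangular with two equal diagonal blocks
$$J=\begin{pmatrix}D^{-1}&G\\G^\top&-Q\end{pmatrix},\qquad|\det J|=\frac{\det(Q+G^\top DG)}{\det D},$$
where $D=\operatorname{diag}(D_i)$. Negating the second block row gives a matrix with positive definite symmetric part. Hence $\|J^{-1}\|\le\max(\|D\|,\|Q^{-1}\|)$ for every $G$.

Define
$$\Psi(\chi,\nu)=\sum_i\log(1+\chi D_i)+\log\det(Q+\nu I)-\chi\nu,\qquad\hat\Psi=\Psi(\hat\chi,\hat\nu).$$
By Cauchy–Binet, $\det(Q+G^\top DG)$ is a nonnegative combination of squared minors of $G$. The coefficients of the $m\times m$ minors sum to $e_m(D)\,e_{d-1-m}(Q)$, where $e_m$ is the elementary symmetric polynomial.

A squared $m\times m$ minor is a product of independent chi-squared variables with $1,\dots,m$ degrees of freedom. Its $L^4$ norm is therefore at most $(em)^3m!$. With $\nu=m/\hat\chi$, Stirling's formula gives
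$$m!\,e_m(D)\,e_{d-1-m}(Q)\le m!\,m^{-m}\prod_i(1+\hat\chi D_i)\,\det(Q+\nu I)\le e\sqrt m\;e^{\Psi(\hat\chi,\nu)} .$$
The function $\Psi(\hat\chi,\cdot)$ is concave and maximal at $\hat\nu$. The term $m=0$ is $\det Q\le e^{\hat\Psi}$. By Minkowski's inequality, $\det(Q+G^\top DG)$ has $L^4$ norm at most $N^{O(1)}e^{\hat\Psi}$.

By Gaussian regression, the conditional law of $G$ given $\mathcal F=0$ is that of $G+y_1V^\top+Uy_2^\top$. Here $y_1,y_2$ have two columns, and all their fixed moments are $N^{O(1)}$. A perturbation $J_1$ of rank at most 8 multiplies $|\det J|$ by at most $(1+\|J^{-1}\|\|J_1\|)^8$. Cauchy–Schwarz now gives
$$\mathbb E\big[\,|\det\mathcal F'|\ \big|\ \mathcal F=0\big]\le N^{O(1)}e^{2\hat\Psi}/(\det D)^2 .$$

**Step 4: Changing the reference point.** As a function of $\log\chi$, $\Psi(\chi,\hat d/\chi)$ is a sum of convex terms, and its derivative vanishes at $\hat\chi$. So $\Psi(\chi,\hat d/\chi)-\hat\Psi$ is the sum of the Bregman divergences of these terms.

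The divergence of $\log(1+\chi D_i)$ is the relative entropy of Bernoulli$(p_i)$ with respect to Bernoulli$(p_i(\chi))$. Pinsker's inequality therefore gives
$$2\hat\Psi\le\Psi(\chi_1,\nu_1)+\Psi(\chi_2,\nu_2)-\Delta .$$

**Step 5: Integration.** Combine Steps 1–4. The factors $e^{\pm2\hat d}$ cancel, and the integrand of (5) is at most $N^{O(1)}e^{-\Delta}$ times
$$\frac{\prod_i(D_i^{-1}+\chi_1)(D_i^{-1}+\chi_2)}{(2\pi\det B)^n}\,e^{-\|\Xi\|_F^2/2}\ \cdot\ \frac{\det(Q+\nu_1I)\det(Q+\nu_2I)}{(2\pi\det A)^{d-1}}\,e^{-\|\Xi'\|_F^2/2}.$$
For *fixed* $(A,B,X,Y)$, the first factor is the density of $U$ given $g$ in the row model (4), with $\kappa_0=X_{12}$. The second factor is a Gaussian probability density in $V$.

Our choice of $(A,B,X,Y)$ depends on $(U,V,g)$. However, its twelve entries are at most $N^{O(1)}$, and its diagonal entries are at least $N^{-O(1)}$. This follows from $A^\top A,B^\top B\succeq\eta^2I$, $\|G_0\|_F\le N^{O(1)}$ and $N^{-O(1)}\le\hat d<d$.

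On the region of integration, the logarithm of the bound is $N^{O(1)}$-Lipschitz in these entries. Rounding them to a fixed net of $N^{O(1)}$ points thus costs a constant factor. Sum over the net, integrate over $V$ and $U$, and average over $g$. ∎

## Appendix B. The speed bound

For fixed $\pi$ and $j$, let $\mathcal E$ be the set of $(x,\dot x)$ such that $\|x\|_\infty\le L-1$, the pair $(\pi,x)$ is $2$-balanced,
$$\sum_i(bs)(x_i)\,\dot x_i^2\le L^5\Lambda t,\tag{6}$$
and $\|\dot x\|_\infty\ge S/2$.

**Lemma 8.** *For suitable $C_0$ and $S=L^{O(1)}$, every row model satisfies*
$$\Pr(\mathcal E,\ \Delta\le L^2)\le N^{O(1)}e^{-cL^2}.$$

*Proof.* We exclude an event of the stated probability. Outside it, we show that the other conditions defining $\mathcal E$, together with $\Delta\le L^2$, force $\|\dot x\|_\infty\lesssim\Lambda$. Since $bs\ge t/(2n)$, this follows from (6) when $n<\Lambda$. So assume $n\ge\Lambda$.

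**Step 1: Normal form.** Put
$$h=M-\chi_1\alpha,\qquad c=s+\chi_2b,\qquad\tau_i=c(x_i)\dot x_i+T(x_i).$$
The function $h$ is an increasing bijection of $\mathbb R$, with $h'=s+\chi_1b$. By Lemma 4(3), $|T|\lesssim c$, so $\dot x_i$ and $\tau_i/c(x_i)$ differ by $\lesssim1$.

Orthogonalize the two linear forms on the right of (4). This gives constants $R>0$, $\sigma\ge0$, $\theta$ and $\kappa$ with
$$h(x_i)=R\xi_i,\qquad\tau_i=\theta M(x_i)+\kappa\alpha(x_i)+\sigma\xi_i' .$$
The pairs $(\xi_i,\xi_i')$ are i.i.d. Their density is $\varphi(\xi)\varphi(\xi')$ times a monotone function of a linear form. The density of $\xi$ is $\varphi\Gamma_1$, with $\Gamma_1$ monotone and $\Gamma_1(\xi)+\Gamma_1(-\xi)=2$. Two facts follow.

- **(D1)** Every point of $[-L,L]^2$ is a corner of a square of side $1/L$ on which the joint density is at least $e^{-3}$ times its value at that point.
- **(D2)** If $0\le\xi_1\le\xi_2$, the density of $\xi$ at $\xi_1$ is at least half its density at $\xi_2$.

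We exclude the event that some $|\xi_i|$ or $|\xi_i'|$ exceeds $L$.

**Step 2: Cells.** Cut $[-L+1,L-1]$ into *cells* $I$ of length $1/L$. Let $I^+$ be the concentric interval of length $3/L$. On $I^+$, the functions $\alpha,b,s,k_\pm,D,c,h'$ vary by constant factors. A subscript $I$ denotes their value at the left endpoint $x_I$ of $I$.

Let $n_I$ count the logits in $I$, and put $\ell_I=|h(I)|/R$. For a cell that meets $h^{-1}([-RL,RL])$, define
$$J_I=\{\xi:\ |\xi|\le L+1,\ h^{-1}(R\xi)\in I^+\},\qquad F_I=\sigma+\max_{\xi\in J_I}|\theta M+\kappa\alpha|,$$
with the functions evaluated at $h^{-1}(R\xi)$. We claim that, for a single example,
$$\Pr\big(x\in I^+,\ |\tau|\gtrsim F_I\big)\ \gtrsim\ \Pr\big(x\in I,\ |\xi|,|\xi'|\le L\big).\tag{7}$$

Choose a point of the set on the right where the density is at least half its supremum over that set. By (D1), this point is a corner of a rectangle inside $J_I\times[-L-1,L+1]$ on which the density stays comparable. The rectangle has sides $\ell\gtrsim|J_I|$ and $1/L$. Any quarter of its area has probability $\gtrsim$ the right side of (7).

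By Lemma 4(3,4), the function $\theta M/\alpha+\kappa$ is monotone on $J_I$, with $\xi$-derivative $\approx|\theta|Rs_I/(\alpha_Ih_I')$ in absolute value. On half of the $\xi$-side, its absolute value is therefore $\gtrsim$ its oscillation on $J_I$, and hence $\gtrsim$ its maximum absolute value there.

For each such $\xi$, half of the $\xi'$-side has $|\tau|\ge\sigma/(4L)$. There we also have $|\tau|\gtrsim|\theta M+\kappa\alpha|$, since $|\xi'|\le L+1$. This proves (7).

If $\ell_I\lesssim1$, then $J_I$ corresponds to a logit interval of length $\gtrsim1$. The same derivative estimate gives $F_I\gtrsim|\theta|s_I$. Since $|M|\lesssim s$, we conclude that
$$F_I\gtrsim\sigma+|\theta|s_I+|\kappa|\alpha_I\qquad\text{if }\ell_I\lesssim1.\tag{8}$$

Consider the $O(L^2)$ events appearing in (7), together with the events $\{x\in I\}$. By Chernoff's bound, we may assume that each one, of probability $P$, occurs for between $nP/2-L^2$ and $2nP+L^2$ examples.

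Now suppose $n_I\gtrsim\Lambda$, with $C_0$ large. Then $\gtrsim n_I$ examples have logit in $I^+$ and $|\tau_i|\gtrsim F_I$. Applying (6) to these examples gives
$$F_I\lesssim c_I\Big(1+\sqrt{\Lambda t/(n_Ib_Is_I)}\Big).\tag{9}$$

Since $\Delta\le L^2$, such a cell also contains an example for which $p_i$, $p_i(\chi_1)$ and $p_i(\chi_2)$ agree to within $\lesssim\Lambda^{-1/2}$. So if $\chi D_I\gtrsim1$ for one of $\chi=\hat\chi,\chi_1,\chi_2$, the same holds for all three. We then call $I$ *stiff*, and $c_I\lesssim\chi_2b_I$. Likewise, if $\chi D_I\lesssim1$ for one of them, we call $I$ *soft*, and $c_I\lesssim s_I$.

**Step 3: The coefficient $\theta$.** Since $\sum_ip_i\le n/2$, at least $n/3$ examples have $p_i\le3/4$. Hence some soft cell $I$ has $n_I\gtrsim n$. As $bs\ge t/(2n)$, (9) gives $F_I\lesssim\sqrt\Lambda\,s_I$.

There is an absolute constant $C$ such that, if an occupied cell $I'$ has $\ell_{I'}\ge CL$, then all logits lie in $I'^+$. If this applies to $I$ itself, then $|\tau_i|\lesssim F_I$ for all $i$, and we are done. Otherwise every occupied cell $I'$ has $\ell_{I'}\lesssim1$, because adjacent cells have comparable $\ell$. Then (8) holds in all occupied cells, and $|\theta|\lesssim\sqrt\Lambda$.

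Since $|M|\lesssim c$, it now suffices to show, for each $i$, either $|\dot x_i|\lesssim\sqrt\Lambda$ or
$$\sigma+|\kappa|\alpha(x_i)\lesssim c(x_i).\tag{10}$$

**Step 4: Reference cells.** Call $I$ *heavy* if $n_I\gtrsim\Lambda$ and $n_Ib_Is_I\gtrsim\Lambda t$. By (8) and (9),
$$\sigma+|\kappa|\alpha_I\lesssim c_I\qquad\text{for heavy }I.\tag{11}$$

Suppose $W^{\rm st}_\pm\ge\Lambda t/2$. Examples with $p_i<1/16$ contribute at most $\Lambda t/4$ to this sum. Those with $\pm x_i\le u_\pm-1$ contribute at most $nte^{-L}$. So some cell containing one of the remaining examples has $n_Ib_Ik_{\pm,I}\gtrsim\Lambda t$. Since $bk_\pm\le t$, it has $n_I\gtrsim\Lambda$. This is a *heavy stiff* cell with $\pm x_I\ge u_\pm-2$.

In the same way, $W^{\rm so}_\pm\ge\Lambda t/2$ yields a *heavy soft* cell with $\pm x_I\ge u_\pm-2$ and $n_Ib_Ik_{\pm,I}\gtrsim\Lambda t$. Balance gives
$$\sum_ib(x_i)(s(x_i)-1)\le9\Lambda t,\tag{12}$$
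so this cell satisfies $s_I\lesssim1+k_{\pm,I}\le s_*$, where $s_*:=1+te^{v_\pm}$.

**Step 5: Every example is slow.** Fix $i$ and choose the sign so that $y:=\pm x_i\ge0$. Write $u=u_\pm$ and $v=v_\pm$.

*Case (a): $u-1/L\le y\le v$.* Here $(bk_\pm)(x_i)\ge t/30$, so (6) gives $|\dot x_i|\lesssim\sqrt\Lambda$.

*Case (b): $y<u-1/L$.* Then $u>1/L$, so balance supplies a heavy stiff cell $I$. By (11),
$$\sigma\lesssim\chi_2b_I,\qquad|\kappa|\lesssim\chi_2(1-\alpha_I).$$
Since $\pm x_I\ge y-2$ and $y\ge0$, we have $b_I\lesssim b(x_i)$ and $1-\alpha_I\lesssim1-\alpha(x_i)$. This gives (10).

*Case (c): $y\ge u-1/L$ and $y>v$.* Then $v<L-1$, so balance supplies a heavy soft cell $I$. Also $k_\pm(x_i)\gtrsim te^v$, so $s(x_i)\gtrsim s_*$. By (11),
$$\sigma+|\kappa|\alpha_I\lesssim s_*\lesssim c(x_i).$$
This proves (10) whenever $\alpha(x_i)\lesssim\alpha_I$. That covers the minus sign, where $x_I\le2$, and the plus sign with $x_I\le x_i+6$.

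There remains the plus sign with $x_I>x_i+6$, where we must still bound $|\kappa|\alpha(x_i)$. Since $x_i\ge0$, it is enough to show $|\kappa|\lesssim\chi_2$.

On $[x_i+1,x_I+1]$, we have $k_+\approx te^v$ and $k_-\le t/n$, while $\frac tn\cosh x\lesssim s_I\lesssim s_*$. Integrating $k_+$ and using Lemma 4(2,3), we get
$$M\approx s\approx s_*\qquad\text{on }[x_i+2,\ x_I+1].$$
Let $x^\circ$ be the least $x\ge x_i+2$ with $h(x)\ge0$.

If $x^\circ\ge x_I-3$, then $h(x_I-3)\le0$, so $\chi_1\alpha_I\gtrsim s_*$. Thus $I$ is also stiff, and (11) gives $|\kappa|\lesssim\chi_2$.

Otherwise, let $I^\circ$ be the cell following the one that contains $x^\circ$. On both $I^\circ$ and $I$ we have $h\ge0$, so $\chi_1b\le M$ and $h'\approx s_*$. By (D2), $\Pr(x\in I^\circ)\gtrsim\Pr(x\in I)$, and so $n_{I^\circ}\gtrsim n_I$. Since also $b_{I^\circ}s_{I^\circ}\gtrsim b_Is_I$, the cell $I^\circ$ is heavy. Hence
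$$|\kappa|\alpha_{I^\circ}\lesssim s_*+\chi_2b_{I^\circ}.$$
If $x^\circ=x_i+2$, this gives (10) directly. If not, then $h(x^\circ)=0$, so $I^\circ$ is stiff and $|\kappa|\lesssim\chi_2$. ∎

*Proof of Theorem 6.* Suppose that $\mathcal G$ holds, $(\pi,x(\pi))$ is $1.5$-balanced, and $\dot x=\partial_{\pi_j}x(\pi)$ has $\|\dot x\|_\infty>S$.

Differentiating (1) gives $s\dot x+T=-K(b\dot x)$. Since $K\succeq0$, we have $\sum_ib\dot x_i(s\dot x_i+T)\le0$, with the functions evaluated at $x_i$. Cauchy–Schwarz, Lemma 4(3) and (12) yield
$$\sum_ibs\,\dot x_i^2\le\sum_i\frac{bT^2}s\le2L^4\sum_ib(s-1)\le18L^4\Lambda t .$$

Put $(w_1,w_\perp)=\bar Q^{-1}[g,G]^\top\alpha(x)$, and let dots denote derivatives in $\pi_j$. Then $(x,\dot x)$ and $V=[w_\perp,\dot w_\perp]$ solve (3) with $\eta=0$, and all these quantities are at most $N^{O(1)}$.

Round $(\pi,w_1,\dot w_1)$ to a fixed net of mesh $\eta$, and switch on the noise, assuming $\|E\|_F,\|E'\|_F\le N^2$. By Step 3 of Lemma 7, the Jacobian of (3) has inverse of norm $N^{O(1)}$ near our solution. The other first derivatives of the system are also $N^{O(1)}$ there. None of these exponents depends on $\eta$.

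By the implicit function theorem, the perturbed system has a solution within $N^{O(1)}\eta$ of ours. Take $\eta=N^{-C}$ with $C$ a large constant. The perturbed $(x,\dot x)$ then lies in the set $\mathcal E$ of the rounded $\pi$.

By Lemmas 7 and 8, this has probability at most $N^{O(1)}(e^{-L^2}+e^{-cL^2})$ for each net point and each $j$. A union bound over the $N^{O(1)}$ choices completes the proof. ∎

## Appendix C. Transformers for logistic regression

*Proof of Theorem 3.* We unroll the algorithm of Section 4.3, whose schedule does not depend on the data. Each candidate occupies one row, with $\alpha_i$ stored in column $i$. Candidates are clipped to $[\alpha(L),\alpha(-L)]$ whenever they are read. On $\mathcal G$, all intermediate values are then at most $N^{O(1)}$. Fix a working precision $N^{-C}$.

**Step 1: Entrywise operations.** ReLU layers compute linear maps, absolute values and clips exactly. For $B\ge1$, a ReLU network of depth and size $O(\log(B/\varepsilon))$ approximates multiplication on $[-B,B]^2$ to error $\varepsilon$ (Yarotsky, 2017, Proposition 3). Running $d$ copies in parallel gives $Z^\top$ and $Z^\top D_0$.

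We also need $M$, $D$, $1/D$ and the clipping endpoints as functions of $\alpha$. Divide the range into $O(L^2)$ intervals of logit length $1/(100L)$. Each function is analytic and bounded by $N^{O(1)}$ on the disc centered at the midpoint of such an interval, with radius three times its length. Indeed, on this disc each summand of $s$ changes by a relative amount below $1/2$, so $s$ does not vanish.

A Taylor polynomial of degree $O(\log N)$ therefore suffices on each interval. We evaluate it, in the rescaled variable, by Horner's rule. The pieces are combined through
$$F(\alpha)=F(e_0)+\sum_m\Big(F\big(\operatorname{clip}_{[e_m,e_{m+1}]}\alpha\big)-F(e_m)\Big),$$
where the $e_m$ are the endpoints of the intervals. All of this takes depth $L^{O(1)}$.

**Step 2: Matrix operations.** For row blocks $P_1,P_2,P_3$ of the hidden state, one head adds $P_1P_2^\top P_3$ to a chosen block.

- With $P_3=[I_d\ 0]$, we form $H_0=n\mu I+Z^\top D_0Z$.
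- With $P_2=[I_d\ 0]$, we multiply a stored $d\times d$ matrix into any block.
- With $P_2=Z^\top$, we obtain $\alpha^\top ZZ^\top$, and $y^\top ZH_0^{-1}Z^\top$ for any row $y^\top$.
- With $P_3=\mathbf 1^\top$, we broadcast $\rho$ and $Z^\top\alpha$ to all columns.

As in Giannou et al. (2024), we invert $H_0$ by $X\leftarrow X(2I-H_0X)$, with $O(1)$ layers per step. Each step squares $I-H_0X$. Starting from $X=N^{-O(1)}I$, we have $\|I-H_0X\|\le1-N^{-O(1)}$, and this survives the error in $H_0$. So $O(\log N)$ steps suffice.

**Step 3: Errors.** Iteration (2) is a contraction in a norm that agrees with $\ell_2$ up to a factor $N^{O(1)}$. Each run, and its residual, is therefore computed with error $N^{-C+O(1)}$. For large $C$ this is far below $\delta$. The residual test in Section 4.3 has a factor of two to spare, so successful runs still give $\gamma=1$, and $\gamma>0$ still certifies the result. Each of the $L^{O(1)}$ updates adds error $N^{-C+O(1)}$ to the stored values. Hence correct candidates stay correct, and the output is within $\epsilon$ of $\hat w$.

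The total depth is $L^{O(1)}$ and the width is $dL^{O(1)}$. ∎

## Appendix D. Auxiliary results

*Proof of Lemma 4.* Parts 1 and 2 follow from the definitions and the identity $b=1/(2+2\cosh x)$.

The function $k_+$ is increasing, and its logarithmic derivative is at least $L/2$ on $(-\infty,0]$. Hence
$$\int_{-\infty}^xk_+\le\big(\max(x,0)+2/L\big)\,k_+(x),$$
and symmetrically for $k_-$. Together with $|\partial_{\pi_j}k_\pm|\le Lk_\pm$, this gives part 3.

The same bound gives $M\ge-(\max(-x,0)+2/L)\,s$. Since $(1-\alpha)\max(-x,0)\le0.28$, we get $(1-\alpha)M\ge-s/2$. Part 4 follows from
$$(M/\alpha)'=\big(s+(1-\alpha)M\big)/\alpha .$$

For part 5, the map $\alpha\mapsto K\alpha-M(x(\alpha))$ is the gradient of a strictly convex function on $(0,1)^n$. The gradient points outward near the boundary, because $M(x)\to\pm\infty$ as $x\to\pm\infty$. So it has a unique zero, which is smooth in $\pi$ by the implicit function theorem. Part 2 gives $\pm M(x)\ge\frac tn\sinh|x|$ for $\pm x\ge1$. This exceeds $N^7$ when $|x|\ge L-2$.

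For part 6, write $M(x)-x=P_+-P_-$ with $0\le P_\pm\le2te^{\pm x}$. Let $\alpha=\alpha(x(\pi))$, $\alpha^*=\alpha(x^*)$ and $w=Z^\top\alpha/(n\mu)$. Since $\alpha(\cdot)$ is decreasing,
$$n\mu\|w-\hat w\|^2=(\alpha-\alpha^*)^\top(M(x)-x^*)\le(\alpha-\alpha^*)^\top(M(x)-x).$$
The right side is at most $\sum_i\big(\alpha_iP_+(x_i)+(1-\alpha_i)P_-(x_i)\big)\le4nt$. Thus $\|w-\hat w\|^2\le4N^{-3}\le\epsilon^2/4$. ∎

*Proof of Lemma 5.* Let
$$\Phi_D(\chi)=\operatorname{tr}\Big(Q+\sum_i(D_i^{-1}+\chi)^{-1}I\Big)^{-1}.$$
This function is positive, bounded, and increasing in $\chi$ and in each $D_i^{-1}$. For $\lambda>1$, it satisfies $\Phi_{D/\lambda}(\lambda\chi)<\lambda\Phi_D(\chi)$. So $\Phi_D(\chi)/\chi$ decreases strictly from $\infty$ to $0$, and there is a unique fixed point $\hat\chi$.

If $\tilde D_i\ge D_i/\lambda$ for all $i$, then $\Phi_{\tilde D}(\lambda\hat\chi)\le\lambda\hat\chi$. The fixed point for $\tilde D$ is thus at most $\lambda\hat\chi$, which is the Lipschitz claim. Finally,
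$$\sum_ip_i=\hat\chi\hat\nu=\operatorname{tr}\,\hat\nu(Q+\hat\nu I)^{-1}<d .\qquad∎$$
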